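# Convergence of Interval MDP Abstractions for Hölder Kernels: From Uniform to Shuffled Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval Markov decision processes (IMDPs) are a standard tool for certifying finite-horizon safety of stochastic control systems. Laurenti and Lahijanian state that, on uniform grids, the IMDP certificate converges to the optimal safety probability whenever the transition kernel is Lipschitz. We show that this fails in every dimension $n\ge2$: uniform grids converge for all kernels of smoothness $s$ in total variation exactly when $s>n/2$. We then recover convergence under weaker assumptions by changing only the partition, to a *shuffled grid* whose cells are random unions of nearby cubes. For every kernel that is $\alpha$-Hölder in total variation on a bounded safe set, some shuffled grid attains error $\varepsilon$ over horizon $H$ with polynomially many cells in $H/\varepsilon$, for fixed dimension and regularity. If the kernel has a bounded density, the partition can be drawn without knowing the kernel, and $(H/\varepsilon)^{2d^2-2d+1}$ cells suffice up to logarithms, where $d=n/\alpha$. For $n\ge2$ and large enough Hölder and density bounds, this exponent is optimal among all kernel-independent partitions, and randomization is necessary.

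**Index Terms:** Finite Abstraction, Interval MDP, Probabilistic Safety, Randomized Discretization

## I. Introduction

Safety-critical systems operate under noise, and their controllers need guarantees on the probability of failure. This probability solves a dynamic program (DP) over a continuous space and can rarely be computed exactly. A common remedy partitions the safe set, bounds each transition probability by an interval, and solves the resulting IMDP [2], [3]. The answer is always sound. The question is *whether it can be made accurate, and with how many cells.*

Laurenti and Lahijanian [1, Theorem 4] address this question when the probability of moving into each measurable set is Lipschitz in the state and action. They state that the IMDP value converges uniformly on uniform grids, and their proof asserts that $O((H/\varepsilon)^n)$ cells give error $\varepsilon$.

Other convergence results use more regularity or a different abstraction. Grid error bounds are classical for Lipschitz densities [4], and [5] treats unknown systems with smooth densities. Jaeger et al. [6] need only continuity in total variation, but they retain the exact set of transition vectors of each cell. Gracia and Lahijanian [7] prove asymptotic optimality of set-valued MDPs for Lipschitz dynamics with bounded densities, and [8] treats unknown systems. It is also shown in [7] that IMDPs whose intervals are over-approximated through reachable sets can fail to converge. These results do not decide the case in [1], where the intervals are as tight as possible.

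This paper decides that case. Refinement narrows each interval but multiplies their number, and the second effect can dominate. Our remedy is to scatter each cell over many small cubes. A small perturbation of the kernel then rarely removes much of a cell's probability.

Our contributions are:

- the sharp worst-case error of uniform grids at every smoothness level, including a counterexample to the convergence claim of [1] for each $n\ge2$;
- convergence of the unmodified IMDP construction on shuffled grids, for every kernel that is Hölder in total variation on a bounded Borel safe set; and
- a lower bound for kernel-independent partitions in dimension $n\ge2$, matching our bound for bounded densities up to logarithmic factors.

The lower bounds hold once the regularity and density bounds exceed fixed constants. Random discretization has been used in DP before, notably by Rust [9], whose random grids give Monte Carlo estimates. Here every draw gives a sound certificate, and only its tightness is random.

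Section II sets up the problem. Sections III and IV treat uniform and shuffled grids, Section V compares them, and Section VI lists open questions. All proofs are in Section VII.

## II. Probabilistic Safety and IMDP Abstractions

Consider the system $\mathbf x[k+1]=F(\mathbf x[k],\mathbf u[k],\mathbf v[k])$ with Borel state space $X\subseteq\mathbb R^n$, action set $U$, measurable $F$, and i.i.d. noise. Let $T(B\mid x,a)$ be its transition kernel. Every Borel kernel arises in this way [10, Lemma 3.22], so we work with $T$ directly.

The safe set is bounded and Borel. After rescaling, $X_s\subseteq[0,1]^n$. Write $X_u=X\setminus X_s$, and let $|\cdot|$ be the maximum norm. Grid cubes are half-open, except on the upper faces of $[0,1]^n$.

**Definition 1 (Regularity).** Let $s=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$, and let $L>0$. We write $T\in\mathcal K_s(L)$ if, for every Borel $B$ and every $a$, the function $T(B\mid\cdot,a)$ on $X_s$ satisfies:

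- its partial derivatives of orders $1,\dots,p$ are bounded by $L$;
- its partial derivatives of order $p$ are $\alpha$-Hölder with constant $L$.

For $p\ge1$ we take $X_s=[0,1]^n$. For $p=0$ the condition is

$$|T(B\mid x,a)-T(B\mid x',a)|\le L|x-x'|^\alpha. \tag{1}$$

The kernel has *density at most $M$* if $T(B\mid x,a)\le M\operatorname{vol}(B)$ for all Borel $B\subseteq X_s$, $x\in X_s$ and $a\in U$. It is *uncontrolled* if $U$ is a singleton.

**Remark 1.** The assumptions of [1] imply (1) with $\alpha=1$. To get a constant independent of $B$, apply Nikodym's theorem to the difference quotients: a setwise bounded family of finite signed measures is uniformly bounded [11, IV.9.8]. We need neither compactness of $U$ nor continuity in $a$.

Set $V_k=1$ on $X_u$. On $X_s$, set $V_H=0$ and

$$Q_k(x,a)=\int V_{k+1}\,dT(\cdot\mid x,a),\qquad V_k(x)=\inf_{a\in U}Q_k(x,a).$$

This is the usual DP for the optimal safety probability $1-V_0$ [1, Theorem 1]. Under (1), $Q_k(\cdot,a)$ and $V_k$ are $\alpha$-Hölder on $X_s$ with constant $L$.

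Let $\mathcal P=\{X_1,\dots,X_N\}$ partition $X_s$ into nonempty Borel *cells*, and put $X_{N+1}=X_u$. For $i\le N$, define

$$\check P^a_{ij}=\inf_{x\in X_i}T(X_j\mid x,a),\qquad \hat P^a_{ij}=\sup_{x\in X_i}T(X_j\mid x,a).$$

Let $\Gamma_i^a$ be the set of *feasible* probability vectors $t$, those with $\check P^a_{ij}\le t_j\le\hat P^a_{ij}$ for all $j$. The IMDP value iteration of [1] sets $\gamma_{k,N+1}=1$ and, for $i\le N$,

$$\gamma_{H,i}=0,\qquad \gamma_{k,i}=\inf_{a\in U}\max_{t\in\Gamma_i^a}\sum_{j=1}^{N+1}\gamma_{k+1,j}t_j. \tag{2}$$

Write $\gamma_k(x)=\gamma_{k,i}$ on $X_i$. Define the *error* and the *slack* by

$$\operatorname{err}(T,\mathcal P)=\sup_x|\gamma_0(x)-V_0(x)|,\qquad \sigma(i,a)=1-\sum_{j=1}^{N+1}\check P^a_{ij}.$$

**Lemma 1.** *We have $\gamma_k\ge V_k$ and $\operatorname{err}\le H\sup_{i,a}\sigma(i,a)$. Moreover, $\operatorname{err}\le H\eta$ if, for every $k<H$ and $i\le N$, some action $a$ satisfies*

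$$\sup_{x\in X_i}\big(Q_k(x,a)-V_k(x)\big)+\sigma(i,a)\le\eta.$$

*A policy that attains each infimum in (2) to within $\xi\ge0$ has failure probability at most $\gamma_0+H\xi$.*

Thus every upper bound on the error also bounds the suboptimality of the synthesized policy.

Below, $c$, $C$ and $L_0$ denote positive constants that depend only on $n$ and the smoothness index. The values of $c$ and $C$ may change between occurrences.

## III. Uniform Grids

Let $\mathcal G_m$ be the partition of $[0,1]^n$ into $m^n$ equal cubes.

**Theorem 1.** *Let $X_s=[0,1]^n$, $s>0$ and $r_s=\min\{1,2s-n\}$.*

*(a) Every $T\in\mathcal K_s(L)$ satisfies $\operatorname{err}(T,\mathcal G_m)\le CHLm^{-r_s}$.*

*(b) There are two uncontrolled kernels in $\mathcal K_s(L_0)$ such that, for every $m\ge1$ and $H\ge2$, one of them has*
$$\operatorname{err}(T,\mathcal G_m)\ge c\min\{1,Hm^{-r_s}\}.$$

*(c) If $s\le n/2$, there is an uncontrolled kernel in $\mathcal K_s(L_0)$, with density at most $4^n$, such that*
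$$V_0(0)=0\quad\text{and}\quad\gamma_0(0)=1\qquad\text{for all }H\ge2,\ m\ge5.$$

In (c), the system started at the origin is safe with probability one, yet these grids certify only probability zero. The case $s=1$ refutes the convergence claim of [1, Theorem 4] for every $n\ge2$. The first-order rate asserted there holds on the whole class exactly when $s\ge(n+1)/2$.

**Remark 2.** The proof in [1] bounds $\sum_j\min_{X_j}V_{k+1}$ by one, but this sum can be proportional to the number of cells. The soundness claim is unaffected. Convergence also survives for $n=1$, by (a). It survives too for densities that are Lipschitz in $x$ uniformly in the successor state and action, since the slack is then $O(1/m)$.

## IV. Shuffled Grids

Fix $0<\alpha\le1$ and put

$$d=n/\alpha,\qquad \kappa=2d^2-2d+1.$$

For an integer $K\ge2$, define $\Delta$ and $\rho$ by

$$1/\Delta=\big\lceil K^{(2d-1)/n}\big\rceil,\qquad \Delta/\rho=\big\lceil K^{(\kappa+2-2d)/n}\big\rceil. \tag{3}$$

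Divide $[0,1]^n$ into cubic *blocks* of side $\Delta$, and each block into cubic *tiles* of side $\rho$.

**Definition 2 (Shuffled Grid).** Group the tiles into *bins*, each contained in one block. For a bin $R$ with $\#R$ tiles:

1. Place its tiles in an array with $K$ rows and $G_R=\lceil\#R/K\rceil$ columns, padding with empty sets.
2. Permute each row uniformly at random, independently of all other rows.
3. Form one cell from each column by intersecting the union of its tiles with $X_s$. Discard empty cells.

When the bins are the blocks themselves, we denote the partition by $\mathcal S_K$. Its law does not depend on $T$.

**Theorem 2.** *Let $X_s\subseteq[0,1]^n$ be Borel, $H\ge1$, and $T\in\mathcal K_\alpha(L)$.*

*(a) The partition $\mathcal S_K$ has at most $2\cdot4^nK^\kappa$ cells. If $T$ has density at most $M$ and $0<\beta<1$, then with probability at least $1-\beta$,*
$$\operatorname{err}(T,\mathcal S_K)\le\frac{CH\big(L+M\log(HK/\beta)\big)}{K}.$$

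*(b) If every $T(\cdot\mid x,a)$ is absolutely continuous on $X_s$, then $\operatorname{err}(T,\mathcal S_K)\to0$ almost surely as $K\to\infty$.*

*(c) With no density assumption, for every $0<\varepsilon<1$ there is a shuffled grid, depending on $T$, with error at most $\varepsilon$ and at most $C_L(2H/\varepsilon)^{(d+3)\kappa}$ cells. Here $C_L$ depends only on $n$, $\alpha$ and $L$.*

Part (c) covers every system in the convergence claim of [1]. All those systems therefore do admit asymptotically optimal IMDP certificates and policies.

### A. Optimality of the Exponent

The exponent $\kappa$ in (a) cannot be lowered by any other choice of cell shapes or randomization. For a random partition, we assume only that its error is a random variable for each fixed kernel.

**Theorem 3.** *Let $n\ge2$, $0<\alpha\le1$, $X_s=[0,1]^n$ and $H\ge2$. For a suitable $L_0$, let $\mathcal T$ be the class of uncontrolled kernels in $\mathcal K_\alpha(L_0)$ with density at most $4^n$.*

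*(a) For every finite Borel partition $\mathcal P$, some $T\in\mathcal T$ has $\operatorname{err}(T,\mathcal P)\ge c$.*

*(b) For every random Borel partition $\mathcal P$ with at most $N$ cells, some fixed $T\in\mathcal T$ satisfies*
$$\Pr\Big(\operatorname{err}(T,\mathcal P)\ge c\min\{1,HN^{-1/\kappa}\}\Big)\ge c.$$

Theorems 2(a) and 3(b) together give the following.

**Corollary 1.** *In the setting of Theorem 3, fix $L\ge L_0$, $M\ge4^n$ and $0<\beta<c$, and let $0<\varepsilon<c$. Let $N^*$ be the least $N$ for which one random partition with at most $N$ cells attains error at most $\varepsilon$ with probability at least $1-\beta$, for each kernel in $\mathcal K_\alpha(L)$ with density at most $M$. Then, with positive constants independent of $H$ and $\varepsilon$,*

$$c'\Big(\frac H\varepsilon\Big)^\kappa\le N^*\le C'\Big(\frac H\varepsilon\log\frac H\varepsilon\Big)^\kappa.$$

## V. Uniform vs Shuffled Grids: Benefits and Costs

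- **Soundness:** Both give valid lower bounds on safety. For shuffled grids, this holds for every draw.
- **Optimality guarantees:** Uniform grids need $s>n/2$ in the worst case. Shuffled grids need only a positive Hölder exponent.
- **Computational effort:** Value iteration is unchanged. Computing an interval for a shuffled cell requires optimizing over up to $K$ cubes. Our bounds count cells and assume exact intervals.
- **Scalability:** For $n\ge2$, the exponent $\kappa$ exceeds $d$. This is a cost of the interval relaxation. Maximizing over the exact transition vectors of a cell, as in [1, Theorem 3] and [6], gives grid error at most $HLm^{-\alpha}$ by (1), but requires a generally nonconvex optimization in every update.

| Kernel-independent partition | $n=2$ | $n=3$ | General $n\ge2$ |
|---|---|---|---|
| Any deterministic partition | none suffices | none suffices | none suffices |
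| Shuffled grid, up to logarithms | $(H/\varepsilon)^5$ | $(H/\varepsilon)^{13}$ | $(H/\varepsilon)^{2n^2-2n+1}$ |
| Lower bound for random partitions | $(H/\varepsilon)^5$ | $(H/\varepsilon)^{13}$ | $(H/\varepsilon)^{2n^2-2n+1}$ |

*Table I. Order of the number of cells for Lipschitz kernels, in the setting of Corollary 1.*

## VI. Conclusion and Open Questions

Hölder continuity in total variation suffices for accurate IMDP abstractions, although even Lipschitz continuity does not make uniform grids converge when $n\ge2$.

Three questions remain. The first is whether the logarithm in Corollary 1 can be removed. The second is the optimal size of partitions adapted to a known kernel: Theorem 2(c) is an existence result, and we do not claim that its exponent is sharp. The third is which conclusions extend to infinite horizons.

## VII. Proofs

We use two elementary facts. If an additive set function satisfies $|\nu(B)|\le y$ for all $B$, then grouping terms by sign gives

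$$\sum_j|\nu(B_j)|\le2y\quad\text{for disjoint }B_1,\dots,B_J. \tag{4}$$

Also, for $H\ge2$ and $0\le y\le1$,

$$1-(1-y)^{\lfloor H/2\rfloor}\ge1-e^{-Hy/3}\ge\tfrac16\min\{1,Hy\}. \tag{5}$$

In all examples, $X_u$ is the single absorbing point $\dagger=(2,\dots,2)$. We write $\delta_y$ for a point mass and $\lambda_R$ for the uniform distribution on a cube $R$. We put $R_1=[\frac14,\frac12)^n$ and $R_2=[\frac34,1)^n$.

### A. Proof of Lemma 1

For $x\in X_i$, the vector $(T(X_j\mid x,a))_j$ is feasible. Every feasible vector is $(\check P^a_{ij})_j$ plus a nonnegative vector of mass $\sigma(i,a)$. Since $0\le\gamma_{k+1}\le1$,

$$\int\gamma_{k+1}\,dT(\cdot\mid x,a)\le\max_{t\in\Gamma_i^a}\sum_j\gamma_{k+1,j}t_j\le\int\gamma_{k+1}\,dT(\cdot\mid x,a)+\sigma(i,a).$$

Backward induction with the left inequality gives $\gamma_k\ge V_k$ and the policy claim. The right inequality gives, for every $a$,

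$$\gamma_k(x)\le Q_k(x,a)+\sigma(i,a)+\sup(\gamma_{k+1}-V_{k+1}).$$

Both error bounds follow by induction. ∎

### B. An Oscillation Bound

The next lemma rests on a classical type of spanning-tree estimate; see, e.g., [12]. Write $\operatorname{osc}=\sup-\inf$.

**Lemma 2.** *Let $A$ be a nonempty subset of a cube of side $r$, and let $f:A\to\mathbb R^J$ satisfy $\|f(x)-f(x')\|_1\le2L|x-x'|^\alpha$. Then*

$$\sum_{j=1}^J\operatorname{osc}_Af_j\le16Lr^\alpha\min\{\#A,J\}^{1-1/d}.$$

*Proof.* We claim that any $l$ points of the cube have a spanning tree with

$$\sum_{\text{edges }xx'}|x-x'|^\alpha\le4r^\alpha l^{1-1/d}.$$

For $n=1$, join consecutive points and use concavity.

For $n\ge2$, consider any $j\ge2$ points. Divide the cube into $(\lceil j^{1/n}\rceil-1)^n<j$ equal subcubes. Two points share a subcube, so they are within $2rj^{-1/n}$ of each other. Join them, delete one, and repeat. Since $d\ge2$, the total weight is at most $\sum_{j=2}^l2r^\alpha j^{-1/d}\le4r^\alpha l^{1-1/d}$.

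The oscillation of $f_j$ on the $l$ points is at most the sum of its absolute increments along the edges. The oscillations therefore sum to at most $8Lr^\alpha l^{1-1/d}$. Apply this to $A$ itself if it is finite, and to a set of at most $2J$ points that nearly attain all the suprema and infima. ∎

### C. Proof of Theorem 1

**Part (a).** By Lemma 1, it suffices to bound the slack. Fix $X_i$ and $a$, and let $f_j=T(X_j\mid\cdot,a)$ for $j\le J=m^n+1$. First suppose $s<n$. We use dyadic piecewise-polynomial approximation, in the spirit of [13].

For a dyadic subcube $I$ of $X_i$ with side $r$, let $P_I$ be the degree-$p$ Taylor polynomial of $f=(f_j)$ at the center of $I$. By Taylor's theorem and (4), $\|f-P_I\|_1\le CLr^s$ on $I$. If $I^+$ is the parent of $I$, it follows that $\|P_I-P_{I^+}\|_1\le CLr^s$ on $I$.

On a cube, the supremum of the absolute value of a polynomial of degree at most $p$ is at most $C$ times its mean absolute value. Hence

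$$\sum_j\sup_I|P_{I,j}-P_{I^+,j}|\le CLr^s.$$

If $z$ is the center of $X_i$, the derivative bounds and (4) also give $\sum_j\sup_{X_i}|P_{X_i,j}-f_j(z)|\le CL/m$.

Take any $x_1,\dots,x_J\in X_i$, and telescope $f_j(x_j)$ along the dyadic cubes containing $x_j$. At depth $\ell$, at most $\min\{2^{n\ell},J\}$ distinct cubes occur. Therefore

$$\begin{aligned}
\sum_j|f_j(x_j)-f_j(z)|
&\le\frac{CL}m+CLm^{-s}\sum_{\ell\ge1}\min\{2^{n\ell},J\}2^{-s\ell}\\
&\le CL\big(m^{-1}+m^{-s}J^{1-s/n}\big)\le CLm^{-r_s}.
\end{aligned}$$

Since $\sum_jf_j(z)=1$, letting each $f_j(x_j)$ approach its infimum bounds $\sigma(i,a)$.

Now suppose $s\ge n$, and note that $\mathcal K_s(L)\subseteq\mathcal K_{s'}(nL)$ for $s'\le s$. If $n\ge2$, apply the case above with $s'=(n+1)/2<n$. If $n=1$, apply Lemma 2 with $\alpha=1$.

**Construction for (b) and (c).** Let $S=R_1$ and $D=R_2=S+\mathbf h$, where $\mathbf h=(\frac12,\dots,\frac12)$.

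For $\ell\ge4$, divide $E_\ell=[2^{-\ell},2^{1-\ell})^n$ into $2^{n\ell}$ cubes of side $4^{-\ell}$. Label them by the points $z\in2^{-\ell}\{0,\dots,2^\ell-1\}^n$. Let $\psi_{\ell,z}$ be a rescaled copy of one fixed smooth bump with range $[0,1]$, supported in the interior of the cube labelled $z$. All these supports are disjoint. Define

$$W_{\ell,z}=z+[0,5\cdot2^{-\ell}]^n,\qquad\theta_\ell=\min\{1,2^{-\ell(2s-n)}\},$$

$$\nu_{\ell,z}(B)=\theta_\ell\big[\lambda_D(B\cap(W_{\ell,z}+\mathbf h))-\lambda_S(B\cap W_{\ell,z})\big].$$

Take a smooth partition of unity $\chi_0,\chi_1,\chi_2$, with these functions equal to one on $[0,\frac18]^n$, $S$ and $D$ respectively. For $\zeta\in\{\lambda_S,\delta_0\}$, set

$$T(\cdot\mid x)=\chi_0(x)\lambda_S+\chi_1(x)\zeta+\chi_2(x)\delta_\dagger+\sum_{\ell,z}\psi_{\ell,z}(x)\nu_{\ell,z}.$$

This is a probability kernel, because each $\nu_{\ell,z}$ has total mass zero and $\lambda_S+\nu_{\ell,z}\ge0$. From the origin, the system stays in $\{0\}\cup S$, so $V_0(0)=0$.

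For regularity, note that $|\nu_{\ell,z}(B)|\le\theta_\ell20^n2^{-n\ell}\le20^n(4^{-\ell})^s$. Each summand therefore has $C^p$ norm at most $C4^{-\ell\alpha}$, and its order-$p$ derivatives have $\alpha$-Hölder constant at most $C$. By disjointness of the supports, the series converges in $C^p$, and a difference between two points involves at most two summands. Thus $T\in\mathcal K_s(L_0)$.

Given $m\ge5$, choose $\ell\ge4$ with $2^{\ell-2}<m\le2^{\ell-1}$. The cell $X_1$ containing the origin contains $E_\ell$. Every subset of $[0,1]^n$ with diameter at most $1/m$ lies in some $W_{\ell,z}$. No cell meets both $S$ and $D$.

We claim that the probability vector

$$t_j=(1-\theta_\ell)\lambda_S(X_j)+\theta_\ell\lambda_D(X_j)$$

is feasible at $X_1$. If a cell $X_j$ misses $D$, choose $W_{\ell,z}\supseteq X_j$. Otherwise choose $W_{\ell,z}\supseteq(X_j\cap D)-\mathbf h$. In both cases, $T(X_j\mid x)=t_j$ wherever $\psi_{\ell,z}(x)=1$. The unsafe coordinate is attained at $x=0$. This proves the claim.

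Write $w=1-\gamma$. Every cell meeting $D$ has $w_k=0$ for $k<H$, since $\delta_\dagger$ is feasible there.

**Part (c).** Take $\zeta=\lambda_S$, so the density is at most $4^n$. Since $s\le n/2$, we have $\theta_\ell=1$. The vector $t$ then puts all its mass on cells meeting $D$, so $w_{0,1}=0$.

**Part (b).** Take $\zeta=\delta_0$. Every cell meeting $S$ can move to $X_1$ with probability one. Hence $w_{k,1}\le(1-\theta_\ell)w_{k+2,1}$ for $k\le H-2$. By (5), the error is at least $c\min\{1,Hm^{n-2s}\}$ for $m\ge5$.

The second kernel is $T(\cdot\mid x)=(1-x^{(1)})\delta_0+x^{(1)}\delta_\dagger$, where $x^{(1)}$ is the first coordinate. It has $V_0(0)=0$ and $\gamma_0(0)=1-(1-1/m)^H$. This covers the remaining cases, $r_s=1$ and $m\le4$. ∎

### D. Proof of Theorem 2

Call a finite measure $\mu$ on $X_s$ a *$\theta$-envelope* if, for every $k<H$ and $x\in X_s$, some action $a$ satisfies

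$$Q_k(x,a)\le V_k(x)+\theta,\qquad T(B\mid x,a)\le\mu(B)+\theta\quad\text{for all Borel }B\subseteq X_s. \tag{6}$$

Extend measures on $X_s$ by zero, and identify a bin with the union of its tiles. Let $\mu_R$ be the largest $\mu$-mass of a tile in bin $R$, and put

$$W=\sum_{R:\,G_R\ge2}G_R\mu_R.$$

Let $N_0=\rho^{-n}$ be the number of tiles. From (3),

$$K^{2d-1}\le\Delta^{-n}\le2^nK^{2d-1},\qquad K^{\kappa+1}\le N_0\le4^nK^{\kappa+1}. \tag{7}$$

**Lemma 3.** *Let $\mu$ be a $\theta$-envelope, and suppose each block contains at most $b$ bins. With probability at least $1-\beta$, the shuffled grid satisfies*

$$\operatorname{err}\le H\big(2\theta+CbL/K+CW\log(HK/\beta)\big).$$

*Proof.* **Step 1: deficit measures.** We make the following choices before shuffling. In each block $\Omega$ meeting $X_s$, choose $x_\Omega\in\Omega\cap X_s$. For each $k<H$, choose an action $a$ satisfying (6) at $x_\Omega$.

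Suppress $k$ and $\Omega$ in the notation, and write $T_x=T(\cdot\mid x,a)$ for $x\in\Omega\cap X_s$. Define measures on $X_s$ by

$$\mu'=T_{x_\Omega}\wedge\mu,\qquad\nu_x=(\mu'-T_x)_+.$$

Then $\mu'(X_s)\ge T_{x_\Omega}(X_s)-\theta$, $\nu_x\le\mu$, and $\nu_{x_\Omega}=0$. Since $\nu_x\le\nu_{x'}+(T_{x'}-T_x)_+$, condition (1) gives

$$|\nu_x(B)-\nu_{x'}(B)|\le L|x-x'|^\alpha. \tag{8}$$

We have $T_x\ge\mu'-\nu_x$ on $X_s$, and $T_x(X_u)\ge T_{x_\Omega}(X_u)-L\Delta^\alpha$. So every cell $X_i\subseteq\Omega$ satisfies

$$\sigma(i,a)\le\theta+L\Delta^\alpha+\sum_{j\le N}\sup_{x\in X_i}\nu_x(X_j). \tag{9}$$

Hölder continuity of $Q_k$ and $V_k$ also gives

$$\sup_{x\in X_i}\big(Q_k(x,a)-V_k(x)\big)\le\theta+2L\Delta^\alpha. \tag{10}$$

**Step 2: the shuffle spreads each deficit.** Subdivide the blocks into cubes of side $\Delta/\lceil N_0^{1/\alpha}\rceil$. Let $Z$ contain one point of $X_s$ from each such cube that meets $X_s$. Then $\#Z\le2^nN_0^{d+1}$. Every $x\in X_s$ has a point $z\in Z$ in the same block with $|x-z|^\alpha\le\Delta^\alpha/N_0$.

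Fix $k$, a point $z\in Z$, and a column of a bin $R$. Let $Y$ be the $\nu_z$-mass of that column. It is a sum of $K$ independent variables in $[0,\mu_R]$, with mean $\nu_z(R)/G_R$. Since $2^y\le1+y$ on $[0,1]$,

$$\mathbb E\,2^{Y/\mu_R}\le e^{\mathbb EY/\mu_R}\le2^{2\mathbb EY/\mu_R}.$$

Markov's inequality gives the Chernoff bound $\Pr(Y>2\mathbb EY+\Lambda\mu_R)\le2^{-\Lambda}$. This also holds trivially if $\mu_R=0$.

There are at most $N_0$ columns. Take $\Lambda=\log_2(2^nHN_0^{d+2}/\beta)\le C\log(HK/\beta)$, and apply a union bound over times, points of $Z$, and columns. Then pass from $z$ to $x$ using (8). With probability at least $1-\beta$,

$$\nu_x(X_j)\le\frac{2\nu_x(R)}{G_R}+\Lambda\mu_R+\frac{3L\Delta^\alpha}{N_0}$$

for all $k$, all $x\in X_s$, all bins $R$, and all cells $X_j\subseteq R$. When $G_R=1$, we use the identity $\nu_x(X_j)=\nu_x(R)$ instead. Summing gives

$$\sum_{j\le N}\sup_{x\in X_i}\nu_x(X_j)\le2\sum_R\sup_{x\in X_i}\nu_x(R)+\Lambda W+3L\Delta^\alpha. \tag{11}$$

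**Step 3: the deficit over bins is small.** Let $J\le b\Delta^{-n}$ be the number of bins. Choose any $y_R\in X_i$ for each bin. In each of the at most $K$ tiles $q$ meeting $X_i$, choose $u_q\in q\cap X_i$. Let $u$ be one of these points, and let $J_q=\#\{R:y_R\in q\}$.

Compare $\nu_{y_R}(R)$ first with $\nu_{u_q}(R)$, where $y_R\in q$, and then with $\nu_u(R)$. By (4) and (8), Lemma 2 applies. Use it on each $q\cap X_i$ with its $J_q$ coordinates, and on the set $\{u_q\}$ with all coordinates. Since $\nu_u(X_s)\le L\Delta^\alpha$,

$$\begin{aligned}
\sum_R\nu_{y_R}(R)
&\le L\Delta^\alpha+16L\Delta^\alpha K^{1-1/d}+16L\rho^\alpha\sum_{q:\,J_q>0}J_q^{1-1/d}\\
&\le17L\Delta^\alpha K^{1-1/d}+16L\rho^\alpha K^{1/d}J^{1-1/d}.
\end{aligned}$$

By (7) and the identity $\kappa-(2d-1)(d-1)=d$,

$$\Delta^\alpha K^{1-1/d}\le\frac1K,\qquad\rho^\alpha K^{1/d}J^{1-1/d}\le\frac{2^nb}K.$$

Thus $\sum_R\sup_{X_i}\nu_x(R)\le CbL/K$. Combining this with (9)–(11) and Lemma 1 proves the lemma. ∎

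**Part (a).** Since $\kappa+2-2d=2(d-1)^2+1\ge1$, each block has at least $K$ tiles. Hence $G_R\le2\#R/K$, and there are at most $2N_0/K\le2\cdot4^nK^\kappa$ columns.

The measure $M\operatorname{vol}$ on $X_s$ is a $\theta$-envelope for every $\theta>0$, and it has $W\le2M/K$. Apply Lemma 3 with $b=1$ and $\theta=L/K$.

**An envelope for any kernel.** Given $\theta>0$, choose at most $\lceil(3L/\theta)^{1/\alpha}\rceil^n$ points $z\in X_s$ such that every $x\in X_s$ has $L|x-z|^\alpha\le\theta/3$ for one of them. Choose actions with $Q_k(z,a_{k,z})\le V_k(z)+\theta/3$, and set

$$\mu_0=\sum_{k<H}\sum_zT(\cdot\cap X_s\mid z,a_{k,z}).$$

For such a pair $x,z$,

$$Q_k(x,a_{k,z})\le V_k(x)+\theta,\qquad T(B\mid x,a_{k,z})\le\mu_0(B)+\theta/3\quad(B\subseteq X_s).$$

In particular, $\mu_0$ is a $\theta$-envelope.

**Part (b).** Here $\mu_0$ has an integrable density $f$. Choose $M$ with $\int(f-M)_+\le\theta/3$. Then $M\operatorname{vol}$ is a $\theta$-envelope. Lemma 3 with $\beta=K^{-2}$ and the Borel–Cantelli lemma give $\limsup_K\operatorname{err}\le2H\theta$ almost surely. Let $\theta\to0$ along a sequence.

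**Part (c).** Put $u=2H/\varepsilon$ and $\theta=\varepsilon/(4H)$, and take $\mu=\mu_0$. Its total mass $m_0$ is at most $C_LHu^d$.

Let $b=\lceil\log_2N_0\rceil+1$. Within each block, bin the tiles according to which of the following intervals contains their $\mu$-mass:

$$(2^{-i}m_0,\,2^{1-i}m_0]\quad(1\le i<b),\qquad[0,\,2^{1-b}m_0].$$

Every tile $q$ in a bin $R$ satisfies $\mu_R\le2\mu(q)+m_0/N_0$. Also $G_R\le2\#R/K$ whenever $G_R\ge2$. Hence $W\le6m_0/K$. The number of cells is at most $N_0/K+b\Delta^{-n}\le CK^\kappa\log K$.

By Lemma 3 with $\beta=1/2$, some outcome of the shuffle has

$$\operatorname{err}\le\frac\varepsilon2+C_L\,\varepsilon\,u^{d+2}\,\frac{\log(uK)}K.$$

Choose $K=\lceil C_1u^{d+5/2}\rceil$, with $C_1$ large in terms of $n$, $\alpha$ and $L$. Then the error is at most $\varepsilon$ and, after enlarging $C_L$, there are at most $C_Lu^{(d+3)\kappa}$ cells. ∎

### E. Proof of Theorem 3

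We construct a random kernel that defeats any fixed partition, and then average as in Yao's principle [14]. Here $d\ge2$. Put $\phi=2^{-21}6^{-n}$ and $A_0=2^{n+5}/\phi$.

A *configuration* consists of:

- an ordering $(S,D)$ of the cubes $R_1,R_2$;
- numbers $0<\eta\le1/2$ and $0<h\le2^{n+1}\eta$, with $1/h$ an integer;
- a division of each of $S$ and $D$ into $1/h$ Borel *pieces* of equal volume;
- a division of $S$ into $1/v$ congruent cubes, called *sites*.

For $R\in\{S,D\}$, a piece $\Pi\subseteq R$ is *heavy* for a cell $X_j$ if $\lambda_R(X_j\cap\Pi)\ge\eta\lambda_R(X_j)>0$. The *heavy mass* of $R$ is the sum of $\lambda_R(X_j\cap\Pi)$ over all such pairs.

**Lemma 4.** *For each configuration and each $H\ge2$, there is a random uncontrolled kernel $T$ with the following properties. It takes finitely many values, all in $\mathcal K_\alpha(C(1+hv^{-1/d}))$ and with density at most $4^n$. Moreover,*

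$$\Pr\big(\operatorname{err}(T,\mathcal P)\ge2^{-21}3^{-n}\min\{1,H\eta\}\big)\ge2^{-21}$$

*for every fixed partition $\mathcal P$ such that:*

*(i) both $S$ and $D$ have heavy mass at least $1/4$;*

*(ii) the cells meeting at least $A_0\eta/h$ sites have total $\lambda_S$-measure at least $1/4$.*

*Proof.* **Step 1: the kernel.** Sites have side $r=v^{1/n}/4$. For a site $I$, put $\psi_I(x)=(1-\operatorname{dist}(x,I)/r)_+$. At most $3^n$ of these functions are nonzero at any point.

Declare each site *active* with probability $\phi$, and assign it uniformly random pieces $\Pi_I^S\subseteq S$ and $\Pi_I^D\subseteq D$. All these choices are independent. Let $\omega=3^{-n}\min\{1,1/(H\eta)\}$, and fix a smooth $\chi$ with values in $[0,1]$, equal to zero on $S$ and one on $D$. Define

$$\nu_x^R=\omega\sum_{I\text{ active}}\psi_I(x)\,\lambda_R(\cdot\cap\Pi_I^R),$$

$$T(\cdot\mid x)=(1-\chi(x))(\lambda_S-\nu_x^S+\nu_x^D)+\chi(x)\delta_\dagger.$$

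The measures $\nu_x^S$ and $\nu_x^D$ have the same mass $e(x)$, and $\nu_x^R\le\lambda_R$. So $T$ is a probability kernel with density at most $4^n$.

Since $|\psi_I(x)-\psi_I(x')|\le(|x-x'|/r)^\alpha$, we have

$$|\nu_x^R(B)-\nu_{x'}^R(B)|\le8hv^{-1/d}|x-x'|^\alpha.$$

This gives the claimed regularity.

**Step 2: the true risk is small.** For $x\in S$, we have $V_k(x)\le\int V_{k+1}\,d\lambda_S+e(x)$. With $\bar e=\int e\,d\lambda_S$, it follows that

$$\int V_0\,d\lambda_S\le H\bar e,\qquad\mathbb E\bar e\le3^n\phi\omega h\le2^{-20}\omega\eta. \tag{12}$$

**Step 3: many cells have wide intervals.** Put $\varepsilon_0=\omega\eta/32$. Call a cell $X_i$ that meets $S$ *leaky* if

$$\sum_{j\le N}\sup_{x\in X_i\cap S}\nu_x^R(X_j)\ge\varepsilon_0\qquad\text{for both }R=S\text{ and }R=D.$$

Let $l=\lceil\eta/(2h)\rceil$, so that $\eta/2\le lh\le2^{n+2}\eta$. Fix a cell as in (ii). The number of active sites it meets is binomial, with mean at least $\phi A_0\eta/h\ge8l$. By Chebyshev's inequality, this number is at least $l$ with probability at least $1/2$.

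Condition on such a set of active sites, and select $l$ of them that meet the cell. Denote their pieces by $\Pi_1^R,\dots,\Pi_l^R$, and put

$$Y_R=\sum_j\max_{u\le l}\lambda_R(X_j\cap\Pi_u^R)\le lh.$$

Each $X_j$ has at most $1/\eta$ heavy pieces in $R$. For fixed $u$, the probability that one of the other $l-1$ draws is heavy for $X_j$ is therefore at most $(l-1)h/\eta\le1/2$. Counting only outcomes in which exactly one draw is heavy for $X_j$, condition (i) gives

$$\mathbb EY_R\ge lh\cdot\tfrac14\cdot\tfrac12.$$

As $Y_R\le lh$, we get $\Pr(Y_R\ge lh/16)\ge1/16$. The variables $Y_S$ and $Y_D$ are conditionally independent, and $\psi_I=1$ on $I$. So the cell is leaky with probability at least $2^{-9}$.

If $g$ is the total $\lambda_S$-measure of the leaky cells, condition (ii) now gives $\mathbb Eg\ge2^{-11}$.

**Step 4: the abstract risk is large.** Call a cell *doomed* if it meets $D$. The function $w_k=1-\gamma_k$ vanishes on doomed cells for $k<H$. Put $\bar w_k=\int w_k\,d\lambda_S$ and $w_k^*=\max_Sw_k$. Feasibility of the true transition vectors gives $w_k^*\le\bar w_{k+1}$ for $k\le H-2$. The same holds for $k=H-1$, because $\bar w_H=1$.

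For a leaky cell $X_i$,

$$\sum_{j\text{ doomed}}\hat P_{ij}\ge\varepsilon_0,\qquad
\sum_{j\text{ not doomed}}\check P_{ij}\le\sum_{j\le N}\inf_{x\in X_i\cap S}(\lambda_S-\nu_x^S)(X_j)\le1-\varepsilon_0.$$

Start from the transition vector of a point of $X_i\cap S$. These inequalities allow us to move mass from other coordinates to doomed ones, staying feasible, until the doomed mass is at least $\varepsilon_0$. All remaining mass is on cells meeting $S$. Thus $w_{k,i}\le(1-\varepsilon_0)w_{k+1}^*$ for $k\le H-2$.

On the rest of $S$, we have $w_k\le\bar w_{k+1}\le w_{k+1}^*$. Therefore

$$\bar w_k\le(1-g\varepsilon_0)w_{k+1}^*\le(1-g\varepsilon_0)\bar w_{k+2}\qquad(k\le H-2).$$

Since $H\varepsilon_0\le1$, inequality (5) gives $\int\gamma_0\,d\lambda_S\ge Hg\varepsilon_0/6$.

By (12), $\operatorname{err}\ge\Xi:=H(g\varepsilon_0/6-\bar e)$. We have $\Xi\le H\omega\eta$ and

$$\mathbb E\Xi\ge\big(2^{-11}/192-2^{-20}\big)H\omega\eta\ge2^{-20}H\omega\eta.$$

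Hence $\Pr(\Xi\ge2^{-21}H\omega\eta)\ge2^{-21}$. Finally, $H\omega\eta=3^{-n}\min\{1,H\eta\}$. ∎

**Part (a).** For each $R\in\{R_1,R_2\}$, choose a weighted median $\tau_R\in(0,1]$ of the cell measures. Thus the cells with $\lambda_R(X_j)\ge\tau_R$ carry at least half of $\lambda_R$, and so do those with $\lambda_R(X_j)\le\tau_R$. Let $S$ be the cube with the larger median $\tau$. Take $\eta=1/2$ and $h=1/\lfloor1/\tau\rfloor\in[\tau,2\tau]$.

In each cube, form pieces of measure $h$ by filling them with the cells one after another, splitting cells when needed. This is possible because $\lambda_R$ has no atoms. Up to null sets, a cell of measure at most $h$ lies in at most two pieces, so a heavy piece contains at least half of it. This proves (i).

Let $v$ be the largest power of $2^{-n}$ not exceeding $\tau^2/A_0$. A cell with $\lambda_S(X_j)\ge\tau$ meets at least $\tau/v\ge A_0\eta/h$ sites, which proves (ii). Also $hv^{-1/d}\le hv^{-1/2}\le C$. Since $H\eta\ge1$, Lemma 4 gives the required kernel.

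**Part (b).** Let $\eta=c_1N^{-1/\kappa}$, with $0<c_1\le1/(2A_0)$ to be fixed. For $0<y\le1$, let $\langle y\rangle$ be the smallest power of $2^{-n}$ that is at least $y$. Put

$$h_0=\langle2\eta\rangle,\quad h_1=\langle4A_0\eta^2\rangle,\quad h_2=\langle h_1^d\rangle,\quad h_3=\langle h_2^d\rangle.$$

Then $2^{n+1}\eta\ge h_0\ge h_1\ge h_2\ge h_3$. Since $d\ge2$, we have $h_ih_{i+1}^{-1/d}\le2^n$ for $i=0,1,2$. Moreover, $h_3/h_2\le2^nh_2^{d-1}\le C\eta^{\kappa-1}$. We can therefore fix $c_1$, depending only on $n$ and $\alpha$, so that

$$\frac1{2Nh_3}\ge\frac{A_0\eta}{h_2}. \tag{13}$$

Consider six configurations, given by an ordering $(S,D)$ and an index $i\in\{0,1,2\}$. The pieces are the congruent subcubes of relative volume $h=h_i$, and $v=h_{i+1}$. We show that every partition with at most $N$ cells satisfies (i) and (ii) for one of them.

Call level $i$ *concentrated* if both cubes have heavy mass at least $1/2$ for these pieces. Level $0$ is concentrated: there are at most $1/(2\eta)$ pieces in each cube, so the non-heavy ones contain at most half of any cell's measure. Let $i\le2$ be the largest concentrated level. Then (i) holds for either ordering.

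- **If $i<2$,** let $S$ be a cube with heavy mass below $1/2$ at level $i+1$. Its pieces at that level are the sites. Cells meeting fewer than $1/(4\eta)$ sites contribute at most $1/4$ to the non-heavy mass, which exceeds $1/2$. The other cells therefore have total measure at least $1/4$. Since $1/(4\eta)\ge A_0\eta/h_1\ge A_0\eta/h_i$, condition (ii) holds.
- **If $i=2$,** take either ordering. Cells with $\lambda_S(X_j)\ge1/(2N)$ have total measure at least $1/2$. Each meets at least $1/(2Nh_3)$ sites, so (13) gives (ii).

Choose one of the six configurations uniformly, and draw its kernel from Lemma 4, independently of the partition. For a suitable $L_0$, this kernel always lies in $\mathcal T$. Against every fixed partition with at most $N$ cells, it causes error at least $c\min\{1,HN^{-1/\kappa}\}$ with probability at least $2^{-21}/6$. Averaging over the random partition shows that one of its finitely many values has the claimed property. ∎
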